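# High-SNR Capacity of the Degraded Gaussian Relay Broadcast Channel with an Informed Source: Exact Above a State-Power Threshold, Within 0.161 Bit in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degraded Gaussian partially cooperative relay broadcast channel with an additive Gaussian state known non-causally at the source only. Let $P_1,P_2$ be the source and relay powers, $N_1<N_2$ the noise powers, $Q$ the state power and $R_1$ the private rate of the relay. We give a coding scheme and a converse that lead to a common expression for the boundary of the capacity region. As $P_1/N_2\to\infty$, the expression is accurate to within $0.161+o(1)$ bit, and to within $o(1)$ if also $N_2/N_1\to\infty$. Both statements are uniform in $Q$, $P_2$ and $R_1$. When the powers, the ratio $N_2/N_1$ and $R_1$ are fixed and the noise vanishes, we find the largest sum rate up to $o(1)$ for every $Q$ above an explicit finite threshold, which depends on these fixed quantities. Finally, we find the exact capacity region at any SNR when the relay is strong enough. The state power allowed in this last result grows as $P_2^2$, and this order is optimal.

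## I. Introduction

In the partially cooperative relay broadcast channel (PC-RBC) of Liang and Veeravalli [2], a source serves two destinations, and destination 1 also relays for destination 2. Zaidi and Vandendorpe [1] added a random state to this model. For the degraded Gaussian (D-AWGN) channel they showed, in the line of [3], [4], that the state is harmless when both the source and the relay know it. When only the source knows it, they obtained an inner bound by generalized dirty paper coding (GDPC) [1, Theorem 2]. Their outer bound is the capacity region without state. In their scheme destination 2 decodes the relay codeword in the presence of the state, so the benefit of the relay disappears as the state grows.

The closest later work is that of Zaidi, Shamai, Piantanida and Vandendorpe [5], [6] on the relay channel ($R_1=0$). There the source describes to the relay either the state or the input that an informed relay would send. The second option gives a rate independent of $Q$. Their bounds are shown to meet for very small or very large relay noise, and for certain models with orthogonal components. For a two-hop channel, Song and Devroye [7] came within half a bit of the state-free capacity using lattices. (An upper bound announced in the earlier preprint [8] would make the relay useless as $Q\to\infty$. It conflicts with the achievable rate of [5] and with ours, and we do not use it.)

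Our aim is to compute the loss that the uninformed relay causes. Section II gives an inner and an outer bound, and Section III draws three conclusions.

1. One expression describes the whole capacity region, with an explicit error bound independent of $Q$ and $P_2$. At high SNR the error is at most $0.161+o(1)$ bit, and it vanishes if also $N_2/N_1\to\infty$ (Theorem 1).
2. At a fixed noise ratio and a fixed $R_1$, we obtain the exact high-SNR capacity for all $Q$ above a finite threshold (Theorem 2).
3. For a strong relay we obtain the exact region at finite SNR, for state powers of order $P_2^2$. GDPC achieves this region only for state powers of order $P_2$ (Theorem 3).

The scheme uses three known ideas. The source computes the relay input, as in [5], [6]. It encodes the blocks backwards, as in distributed decode-forward [9]. It uses one codeword for both covering and transmission, as in hybrid coding [10]. The new element is a small analog offset in each dirty paper codeword. The offset tells the relay its next input, and destination 2 cancels part of it using the next received block. The converse rests on Costa's concavity of entropy power [11], which he first applied to the interference channel [12].

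Section IV contains examples and Section V concludes. The coding lemma is proved in Section VI. Logarithms are to base 2, and $C(x)=\frac12\log(1+x)$.

## II. Partially-Cooperative RBC with Informed Source Only: Bounds

The source knows the i.i.d. state sequence $S^n$ and independent uniform messages $W_0,W_1,W_2$ of rates $R_0,R_1,R_2$. Destination $k$ must recover $(W_0,W_k)$ from $Y_k^n$ with vanishing average error probability. The relay input $X_{2,i}$ is a function of $Y_1^{i-1}$.

### A. Discrete memoryless PC-RBC

Fix $p(x_1,x_2|s)$ and write $\Xi=(S,X_1,X_2)$. Let $(\Xi^+,Y_1^+,Y_2^+)$ be an independent copy of $(\Xi,Y_1,Y_2)$; it represents the next block. Let $U$ be generated from $(\Xi,\Xi^+)$ through an arbitrary test channel.

**Lemma 1.** *Suppose the source can communicate with the relay at some positive rate. Then $(R_0,R_1,R_2)$ is achievable if*

$$R_1<I(X_2^+;U,X_2,Y_1)-I(X_2;U,S,\Xi^+),\tag{1a}$$

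$$R_0+R_2<\min\{I(U;X_2,Y_1),\ I(U;Y_2,Y_2^+)\}-I(U;S,\Xi^+).\tag{1b}$$

*The same holds for the Gaussian channel (2) below, for jointly Gaussian variables with $\mathbb E X_k^2<P_k$ and finite mutual informations in (1).*

The proof is in Section VI.

### B. D-AWGN partially cooperative RBC

The channel is

$$Y_1=X_1+S+Z_1,\qquad Y_2=Y_1+X_2+Z_2'.\tag2$$

Here $S,Z_1,Z_2'$ are independent, i.i.d. in time and zero-mean Gaussian, with positive variances $Q$, $N_1$ and $\Delta=N_2-N_1$. The power constraints are $\sum_i x_{k,i}^2\le nP_k$, with $P_1,P_2>0$.

Destination 1 can simulate $Y_2$, so only $R_1$ and $R_0+R_2$ matter. As in [1], write $R_1=C(\gamma P_1/N_1)$ with $\gamma\in[0,1]$, and put

$$N_\gamma=N_1+\gamma P_1=N_12^{2R_1}.$$

Let $C_2(\gamma)$ be the largest $R_0+R_2$ in the capacity region at this $R_1$. This function determines the region.

**Definition 1.** A *triple* is a zero-mean Gaussian vector $(S,X_1,X_2)$, independent of the noises, with $\mathrm{Var}\,S=Q$ and $\mathrm{Var}\,X_k\le P_k$. It is *regular* if its covariance matrix is nonsingular. For a triple, let $T=X_1+X_2+S$ and $V=T+Z_1$, and set

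$$\Sigma=\mathrm{Var}\,V,\qquad B=\mathrm{Var}(V|S),\qquad \theta=\mathrm{Var}(V|X_2)/\Sigma,$$

$$A=\mathrm{Var}(V|S,X_2)\,\mathrm{Var}(S|X_2)/Q,\qquad a=N_\gamma/A,\qquad b=\Delta/B.$$

Define

$$\Phi(\gamma)=\inf_{\text{triples}}\ \max\{a,\ \theta a+b\},\qquad R^*(\gamma)=-\tfrac12\log\Phi(\gamma).\tag3$$

Expanding $2\times2$ covariance determinants in both orders gives

$$\mathrm{Var}(S|V)=\frac{QB}{\Sigma},\qquad \mathrm{Var}(S|V,X_2)=\frac{QA}{\theta\Sigma}.\tag4$$

In particular $A\le\theta B\le B\le\Sigma$. For a regular triple we also put

$$P_a=\mathrm{Var}(X_1|S,X_2),\qquad N_e=\frac{N_1(P_a+N_1)}{P_a},\qquad w=(B+N_e)\,a .$$

**Lemma 2 (inner bound).** *For every regular triple, $w\ge N_e$ and*

$$2^{-2C_2(\gamma)}\le\max\Big\{a,\ \theta a+\frac{\Delta+(1-\theta)N_e}{B+N_e}\Big\}.\tag5$$

*If moreover*

$$\theta w>N_e\quad\text{and}\quad\theta(1-\theta)w^2\le\Delta(\theta w-N_e),\tag6$$

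*then $2^{-2C_2(\gamma)}\le\theta a+b$.*

*Proof.* Let $X_a=X_1-\mathbb E[X_1|S,X_2]$ and $Z_e=(N_1/P_a)X_a-Z_1$. The variable $Z_e$ has variance $N_e$ and is uncorrelated with $S$, $X_2$ and $V$. It is therefore independent of $(S,X_2,V,Y_1,Y_2)$. In Lemma 1 take

$$U=T+\frac{N_1}{P_a}X_a+J=V+Z_e+J,$$

where the offset $J$ is a linear function of $\Xi^+$. Since $V=Y_1+X_2$,

$$\mathrm{Var}(U|S,\Xi^+)=B+N_e,$$

$$d_1:=\mathrm{Var}(U|X_2,Y_1)=N_e+\mathrm{Var}\,J,$$

$$d_2:=\mathrm{Var}(U|Y_2,Y_2^+)=\frac{\Sigma\Delta}{\Sigma+\Delta}+N_e+\mathrm{Var}(J|Y_2^+).$$

Also $I(X_2^+;U,X_2,Y_1)=I(X_2^+;Z_e+J)$. Using $P_a+N_1+N_e=(P_a+N_1)N_e/N_1$, we get

$$I(X_2;U,S,\Xi^+)=I(X_2;S)+\tfrac12\log\frac{B+N_e}{P_a+N_1+N_e}=\tfrac12\log\frac{N_1(B+N_e)}{AN_e}.$$

This equals $\frac12\log(w/N_e)-R_1$, so $w\ge N_e$. Lemma 1 now gives

$$I(X_2^+;Z_e+J)\ge\tfrac12\log\frac w{N_e}\quad\Longrightarrow\quad 2^{-2C_2(\gamma)}\le\frac{\max\{d_1,d_2\}}{B+N_e}.\tag7$$

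To meet the strict inequalities that Lemma 1 requires, add a small multiple of $X_2^+$ of suitable sign to $J$, and then scale the inputs down slightly. All terms vary continuously because the triple is regular. If the ratio in (7) is at least one, the conclusion is trivial.

*First choice.* Let $J$ be a multiple of $X_2^+$ with variance $w-N_e$. The premise of (7) holds with equality, and $d_1=w$. The squared correlation of $X_2$ and $Y_2$ is $(1-\theta)\Sigma/(\Sigma+\Delta)$, so

$$d_2=w+\frac{\Sigma}{\Sigma+\Delta}\big[\Delta-(1-\theta)(w-N_e)\big]\le\max\{w,\ \theta w+\Delta+(1-\theta)N_e\}.$$

This proves (5).

*Second choice.* Assume (6), and define $x>0$ and $y\ge0$ by

$$x^2=\theta w-N_e,\qquad y^2=\theta(1-\theta)w^2/x^2\le\Delta .$$

View zero-mean random variables as vectors, with covariance as the inner product. Define $\alpha,\varphi\in(0,\pi/2]$ by $\sin\alpha=\sqrt\theta$ and $\cot\varphi=y/x$. Then $\cot\varphi=(\theta w/x^2)\cot\alpha$, so $\varphi\le\alpha$.

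The lines through $X_2$ and $V$ make the angle $\alpha$. The variable $T$ has the same covariance with $X_2$ as $V$ has, and a smaller variance. Hence the lines through $X_2^+$ and $T^+$ make an angle at most $\alpha$. We can therefore choose $J$ in their span, with variance $x^2+y^2$, at an angle at most $\varphi$ from the line of $T^+$ and at most $\alpha-\varphi$ from $X_2^+$.

The squared correlation of $X_2^+$ and $Z_e+J$ is then at least

$$\frac{(x^2+y^2)\cos^2(\alpha-\varphi)}{N_e+x^2+y^2}=\frac{(\sqrt\theta\,x+\sqrt{1-\theta}\,y)^2}{\theta w+y^2}=1-\frac{N_e}{w}.$$

For the last equality, note that $\sqrt\theta x+\sqrt{1-\theta}\,y=\sqrt\theta(w-N_e)/x$ and $\theta w+y^2=\theta w(w-N_e)/x^2$. So the premise of (7) holds.

Next, $d_1=\theta w+y^2\le\theta w+\Delta$. The output $Y_2^+$ is $T^+$ plus independent noise of variance $N_2$, so $\mathrm{Var}(J|Y_2^+)\le x^2+y^2N_2/(\Sigma+\Delta)$. Since $N_1\le N_e$ and $B\le\Sigma$,

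$$d_2\le\theta w+\Delta\Big(1+\frac{N_1}{\Sigma+\Delta}\Big)\le\theta w+\Delta\Big(1+\frac{N_e}B\Big).$$

Both $d_1$ and $d_2$ are thus at most $(B+N_e)(\theta a+b)$. ∎

The scheme can be read as follows. The relay decodes $U$, subtracts $V$, and finds its next codeword from the remainder $Z_e+J$. Destination 2 never decodes that codeword, and sees $J$ as noise. The second choice turns $J$ toward the signal that destination 2 receives next, so that more of this noise can be removed.

**Lemma 3 (outer bound).** *For every $f>2^{-2C_2(\gamma)}$ there is a triple such that $f\ge a$ and, for all $t\ge\Delta$,*

$$f\,(\Sigma+\Delta)\ \ge\ \Big(1-\frac\Delta t\Big)\theta\Sigma a+\frac\Delta t\cdot\frac{(N_\gamma+t)(\Sigma+t)}{B+t}.\tag8$$

*Proof.* For random $n$-vectors, write $\mathsf N(\cdot|\cdot)=2^{2h(\cdot|\cdot)/n}/(2\pi e)$. Let $G^n$ be standard Gaussian and independent of everything else. We use two known facts about a vector $X^n$ with a density and finite second moment:

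- the function $t\mapsto\mathsf N(X^n+\sqrt tG^n)$ is concave on $[0,\infty)$ [11];
- $\mathsf N(X^n+\sqrt tG^n|F)\ge\mathsf N(X^n|F)+t$, the conditional entropy power inequality [14].

Take a sequence of codes with rates tending to $(R_1,C_2(\gamma))$ and vanishing error probability. Put $W=(W_0,W_2)$, $V^n=Y_1^n+X_2^n$ and $V_t^n=V^n+\sqrt tG^n$. By induction, $V^i$ and $Y_1^i$ determine each other, so $X_{2,i}$ is a function of $V^{i-1}$. The pair $(W,V^n_\Delta)$ has the law of $(W,Y_2^n)$.

Choose the triple whose covariance matrix is the time average of the second-moment matrices of $(S_i,X_{1,i},X_{2,i})$. The noises at time $i$ are independent of these three variables. Therefore

$$\mathsf N(V^n)\le\theta\Sigma,\qquad\mathsf N(Y_2^n)\le\Sigma+\Delta,\tag{9a}$$

$$\mathsf N(S^n|V^n)\le\frac{QA}{\theta\Sigma},\qquad \mathsf N(S^n|V_t^n)\le\frac{Q(B+t)}{\Sigma+t}.\tag{9b}$$

Each bound follows by subtracting from every symbol the linear estimate that is optimal for the triple, and then applying the Gaussian entropy bound and Jensen's inequality. The first bound uses the chain rule and estimates $V_i$ from $X_{2,i}$. The third estimates $S_i$ from $(V_i,X_{2,i})$ and uses (4).

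Below, $c_n\to1$ collects the terms from Fano's inequality; it does not depend on $t$. By the chain rule,

$$h(V^n|S^n,W)=h(Y_1^n|S^n,W)=h(Z_1^n)+I(W_1;Y_1^n|S^n,W).$$

Fano's inequality and the conditional entropy power inequality then give $\mathsf N(V_t^n|S^n,W)\ge c_n(N_\gamma+t)$ for all $t\ge0$.

Let $g(t)=\mathsf N(V_t^n|W)$. Since $S^n$ is independent of $W$,

$$h(V_t^n|W)\ge h(S^n)+h(V_t^n|S^n,W)-h(S^n|V_t^n).$$

With (9b), this yields

$$g(0)\ge c_n\theta\Sigma a,\qquad g(t)\ge c_n\frac{(N_\gamma+t)(\Sigma+t)}{B+t}.$$

In the other direction, $I(W;V^n)\ge I(W;Y_2^n)\ge nC_2(\gamma)-o(n)$. With (9a), this yields

$$c_n\,g(0)\le2^{-2C_2(\gamma)}\theta\Sigma,\qquad c_n\,g(\Delta)\le2^{-2C_2(\gamma)}(\Sigma+\Delta).$$

Finally, $g$ is the geometric mean, over the values of $W$, of nonnegative concave functions. It is therefore concave, and $g(\Delta)\ge(1-\Delta/t)g(0)+(\Delta/t)g(t)$. Both claims follow for any $n$ with $c_n^2f\ge2^{-2C_2(\gamma)}$. ∎

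## III. D-AWGN Partially-Cooperative RBC with Informed Source Only: Capacity

### A. Arbitrary state power

**Theorem 1.** *Let*

$$\varepsilon=\sqrt{\frac{N_2}{P_1+N_2}},\qquad \kappa=\frac{N_1(N_2-N_1)}{(N_2+\gamma P_1)^2}.$$

*For all channel parameters and all $\gamma\in[0,1]$,*

$$R^*(\gamma)-C\Big(\frac{\kappa}{1-\varepsilon^2}\Big)\ \le\ C_2(\gamma)\ \le\ R^*(\gamma)+\frac12\log\frac1{1-\varepsilon}.\tag{10}$$

*Proof.* Put $f_0=2^{-2C_2(\gamma)}$. With a silent relay, (2) is a Gaussian broadcast channel with known interference, whose capacity region is the one without interference [4]. Hence $C_2(\gamma)\ge C\big((1-\gamma)P_1/(N_2+\gamma P_1)\big)$, that is,

$$\frac{f_0N_2}{N_\gamma+\Delta}\le\varepsilon^2.\tag{11}$$

*Upper bound.* Take $f>f_0$ and the triple of Lemma 3, and put $u=\Delta/t$. Since $\Sigma\ge B$ and $t\ge\Delta$, (8) implies

$$f\ge\frac{1-u}{1+b}\,\theta a+\frac{u}{u+b}\,b .$$

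For $u=\sqrt{b^2+b}-b\in(0,1)$, both fractions equal $1-\eta$, where $\eta^2=b/(1+b)=\Delta/(B+\Delta)$. Together with $f\ge a$, this gives $f\ge(1-\eta)\Phi(\gamma)$.

At $t=\Delta$, (8) reads $f\ge(N_\gamma+\Delta)/(B+\Delta)$. By (11),

$$\eta^2\le\frac{f\Delta}{N_\gamma+\Delta}\le\frac f{f_0}\,\varepsilon^2 .$$

Letting $f\downarrow f_0$ gives $f_0\ge(1-\varepsilon)\Phi(\gamma)$.

*Lower bound.* We may assume $\Phi(\gamma)<f_0$. Take any triple with $M:=\max\{a,\theta a+b\}<f_0$. Since $N_1/N_\gamma\le N_2/(N_\gamma+\Delta)$, (11) gives

$$\frac{N_1}{P_a+N_1}\le\frac{N_1}A=\frac{aN_1}{N_\gamma}\le\varepsilon^2 .$$

So $P_a>0$, $\mathrm{Var}(S|X_2)>0$ and $N_e\le N_1/(1-\varepsilon^2)$. The triple is regular unless $X_2=0$. In that case, replace $X_2$ by an independent variable of small variance, which changes $M$ arbitrarily little.

Let $\nu=N_e/(B+N_e)$. From $w\ge N_e$ we have $\nu\le a\le M$. We claim that

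$$\theta a+b+(1-\theta)\nu\le M+\nu b/M .$$

If $1-\theta\le b/M$, this follows from $\theta a+b\le M$. Otherwise, the left side is at most $M+b-(1-\theta)(M-\nu)$, which is at most $M+b-(b/M)(M-\nu)=M+\nu b/M$.

By (5) and the claim,

$$f_0\le M\Big(1+\frac{N_e\Delta}{(MB)^2}\Big).$$

Since $\theta B\ge A$, we have $MB\ge\theta aB+\Delta\ge N_\gamma+\Delta$. Hence $f_0\le M\big(1+\kappa/(1-\varepsilon^2)\big)$. Let $M\downarrow\Phi(\gamma)$. ∎

*Remark 1.* We have $\kappa\le\min\{N_1/N_2,\ \frac14 2^{-2R_1}\}$. As $P_1/N_2\to\infty$, the two sides of (10) therefore differ by at most $C(1/4)+o(1)$, and $C(1/4)<0.161$. If also $N_2/N_1\to\infty$, the difference tends to zero, and (3) gives the entire capacity region asymptotically. These statements are uniform in $Q$, $P_2$ and $\gamma$.

### B. Strong state

We now remove the term $\kappa$ at a fixed noise ratio. Put $P=(\sqrt{P_1}+\sqrt{P_2})^2$ and

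$$p(\ell)=\ell+\big(\sqrt{P_2}+\sqrt{P_1-\ell}\big)^2\le P .$$

**Definition 2.** For $Q>P$ and $r>0$, let

$$\psi=\min_{\substack{0<\ell\le P_1\\ \ell\le L\le p(\ell)}}\ \frac{Q\,(1/\ell+r/L)}{\big(\sqrt{Q-L}+\sqrt{p(\ell)-L}\big)^2}.\tag{12}$$

The minimum is attained, because the objective is continuous and diverges as $\ell\to0$. Since $p$ is concave, the feasible set and the logarithm of the objective are convex.

**Theorem 2.** *Fix $P_1$, $P_2$, $Q>P$, the ratio $N_2/N_1>1$ and the rate $R_1\ge0$. Put $r=(N_2/N_1-1)2^{-2R_1}$. Suppose a minimizer of (12) satisfies*

$$(p(\ell)-L)\,L^2<r\,\ell\,(L-\ell)^2.\tag{13}$$

*Then, as $N_1\to0$, the largest achievable $R_0+R_1+R_2$ at this $R_1$ is*

$$\frac12\log\frac1{N_1\psi}+o(1).\tag{14}$$

*Condition (13) holds whenever*

$$Q\ge P+\frac{3k(1+k)^2P^3}{P_2^2},\qquad k=\max\Big\{1,\frac{2P}{rP_1}\Big\}.\tag{15}$$

*Proof.* Note that $r=\Delta/N_\gamma$. By (4), every triple satisfies

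$$\theta a+b=N_\gamma\,\frac Q\Sigma\Big(\frac1{\mathrm{Var}(S|V,X_2)}+\frac r{\mathrm{Var}(S|V)}\Big).\tag{16}$$

*Converse.* Take a triple with $A>0$. Let $\mu=1+N_1/P_1$, and define $\ell\le L$ by $\mathrm{Var}(S|V,X_2)=\mu\ell$ and $\mathrm{Var}(S|V)=\mu L$. Put $X=V-S=X_2+(X_1+Z_1)$.

The vectors $S$, $X$ and $X_1+Z_1$ all have squared distance $\mu\ell$ from the span of $V$ and $X_2$. The last of them has squared norm at most $\mu P_1$. Hence $\ell\le P_1$ and

$$\|X\|^2\le\mu\ell+\big(\sqrt{P_2}+\sqrt{\mu(P_1-\ell)}\big)^2\le\mu\,p(\ell).$$

Both $S$ and $X$ have squared distance $\mu L$ from the line of $V$, so $L\le p(\ell)$. Adding their components along $V$ gives

$$\sqrt\Sigma\le\sqrt{Q-\mu L}+\sqrt{\mu(p(\ell)-L)}\le\sqrt\mu\,\big(\sqrt{Q-L}+\sqrt{p(\ell)-L}\big).$$

By (16), $\Phi(\gamma)\ge N_\gamma\psi/\mu^2$. As $N_1\to0$ we have $\mu\to1$ and $\varepsilon\to0$. Theorem 1 then bounds $R_1+C_2(\gamma)$ from above by (14).

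*Achievability.* Let $(\ell,L)$ be a minimizer satisfying (13), so that $L>\ell$. Put

$$m=\sqrt{p(\ell)-L},\qquad q=\sqrt{Q-L},\qquad s=L/\ell .$$

Let $G_1,G_2,G_3$ be independent standard Gaussians. The vector $mG_1+\sqrt{L-\ell}\,G_2$ has norm $\sqrt{P_2}+\sqrt{P_1-\ell}$. Let $H$ be the unit vector in its direction, and take

$$X_2=\sqrt{P_2}\,H,\qquad X_1=\sqrt{P_1-\ell}\,H+\sqrt\ell\,G_3,\qquad S=qG_1-\sqrt{L-\ell}\,G_2-\sqrt\ell\,G_3 .$$

This triple is regular, does not depend on $N_1$, and has $T=(q+m)G_1$. As $N_1\to0$,

$$\Sigma\to(q+m)^2,\quad\mathrm{Var}(S|V)\to L,\quad\mathrm{Var}(S|V,X_2)\to\ell,\quad\frac{1-\theta}\theta\to\frac{m^2}{L-\ell}.$$

Moreover $N_e/N_\gamma\to2^{-2R_1}\le1$, and $\theta w/N_\gamma\to s>1$ by (4). So (6) holds for small $N_1$ provided that $m^2s^2/(L-\ell)<r(s-1)$, which is (13). Lemma 2 and (16) give $2^{-2C_2(\gamma)}\le N_\gamma(\psi+o(1))$. This proves (14).

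*The threshold.* Keep the notation $m,q,s$ for an arbitrary minimizer. When $m>0$, the logarithm of the objective has partial derivatives

$$\partial_L=\frac1{mq}-\frac1{L(1+s/r)},\qquad \partial_\ell=\frac{\sqrt{P_2/(P_1-\ell)}}{m(q+m)}-\frac{s^2/r}{L(1+s/r)},\tag{17}$$

the second for $\ell<P_1$.

We first show that $s/r\le k$. If $L=\ell$ or $\ell\ge P_1/2$, then $s\le2P/P_1$, which suffices. Otherwise $m>0$, because $\partial_L\to+\infty$ as $L\uparrow p(\ell)$. The minimizer is then interior, and both derivatives vanish. Hence

$$\frac{s^2}r=\frac q{q+m}\sqrt{\frac{P_2}{P_1-\ell}}\le\sqrt{\frac{2P_2}{P_1}}\le\frac{2P}{P_1},$$

so $(s/r)^2\le k\le k^2$.

Next, either $m=0$ or $\partial_L\ge0$. In both cases $mq\le L(1+s/r)\le P(1+k)$. Since $q^2\ge Q-P$, (15) gives $m^2\le P_2^2/(3kP)\le P_2/3$. Thus $L-\ell\ge P_2-m^2\ge2P_2/3$, and

$$\frac{m^2L^2}{r\ell}\le m^2Pk\le\frac{P_2^2}3<(L-\ell)^2 .$$

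This is (13). ∎

*Remark 2.* For $R_1=0$, (14) is the high-SNR capacity of the degraded Gaussian relay channel with an informed source, under (13). As $Q\to\infty$, $\psi$ tends to $\min_\ell\{1/\ell+r/p(\ell)\}$. This limit is a sum of two inverse SNRs, as in the two-hop rate of [7].

### C. Strong relay

Let $\mathcal T$ be the set of rate tuples with $R_0+R_1+R_2\le C(P_1/N_1)$.

**Theorem 3.** *The capacity region equals $\mathcal T$ if*

$$Q\le\frac{N_1P_2^2}{\Delta(P_1+N_1)}-(P_1+P_2+N_1).\tag{18}$$

*Conversely, if it equals $\mathcal T$, then with $\tau=N_1P_2/P_1$,*

$$Q\le\Big(\frac\tau\Delta-1\Big)\Big(\sqrt\tau+\sqrt{P_1+P_2+N_1+\tau}\Big)^2.\tag{19}$$

*Proof.* Every triple has $A\le P_1+N_1$, so Lemma 3 places the capacity region inside $\mathcal T$.

Take $S,X_1,X_2$ independent and at full power. Then $A=P_1+N_1$, and

$$1-\theta=\frac{P_2}{P_1+P_2+Q+N_1},\qquad w-N_e\ge\frac{N_1P_2}{P_1+N_1},$$

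with equality at $\gamma=0$. Under (18) we get $(1-\theta)(w-N_e)\ge\Delta$, so the maximum in (5) equals $a$. This achieves $\mathcal T$.

Conversely, suppose $C_2(0)=C(P_1/N_1)$, and apply Lemma 3 with $f\downarrow N_1/(P_1+N_1)$. The inequality $f\ge a$ forces $P_a\to P_1$ and $\mathrm{Var}(S|X_2)\to Q$. Along a subsequence, $\mathrm{Var}\,X_2\to P_2'\le P_2$, and then

$$\theta\Sigma\to P_1+Q+N_1,\qquad B\to B':=P_1+P_2'+N_1,\qquad\Sigma\to B'+Q .$$

With $\tau'=N_1P_2'/P_1$, the limit of (8) rearranges to

$$\tau'-\Delta\ \ge\ \Delta Q\,\frac{t-\tau'}{t(B'+t)}\qquad\text{for all }t\ge\Delta .$$

Letting $t\to\infty$ shows that $\tau'\ge\Delta$. The choice $t=\tau'+\sqrt{\tau'(B'+\tau')}$ then gives (19) with $P_2'$ in place of $P_2$. The right side of (19) increases with the relay power once $\tau\ge\Delta$, so (19) follows. ∎

*Remark 3.* The region of [1, Theorem 2] reaches $R_0+R_2=C(P_1/N_1)$ only when, in the notation used there, $\gamma=\rho=\beta=0$ and $\alpha_2=P_1/(P_1+N_1)$. It then does so exactly when $Q\le(\tau/\Delta-1)(P_1+N_1)$, a bound linear in $P_2$. The bounds (18) and (19) are both quadratic in $P_2$. The ratio of their leading coefficients tends to one as $P_1/N_1\to\infty$.

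## IV. Numerical Examples

For Theorem 1, take $N_2=10N_1$ and $P_1/N_2=30$ dB. The two sides of (10) differ by less than $0.086$ bit for every $Q$, $P_2$ and $R_1$.

For Theorem 2, take $P_1=8$, $P_2=9$, $Q=380$, $N_2/N_1=26/7$ and $R_1=0$, so that $r=19/7$. At $(\ell,L)=(7,19)$ we have $m=2$ and $q=19$, and both derivatives in (17) vanish. By convexity this point is a minimizer. Condition (13) reads $1444<2736$, so it holds although $Q$ is well below the sufficient level (15). We get $\psi=760/3087$. The table lists the constant $K_0$ in the expansion $\frac12\log(K_0/N_1)+o(1)$; the first and last rows are numerical evaluations.

| Rate | $K_0$ |
|---|---|
| GDPC inner bound [1, Theorem 2] | $\approx2.20$ |
| Capacity (Theorem 2) | $3087/760\approx4.06$ |
| Capacity without state [2] | $\approx6.53$ |

In the limit, the capacity lies about $0.44$ bit above the inner bound of [1] and $0.34$ bit below its outer bound.

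For Theorem 3, take $P_1=10$, $P_2=1000$, $N_1=1$ and $N_2=2$. GDPC achieves $\mathcal T$ only for $Q\le1089$. By Theorem 3, the capacity region is $\mathcal T$ for $Q\le89\,898$, and is strictly smaller for $Q\ge186\,000$.

## V. Concluding Remarks

At high SNR, the expression (3) gives the capacity region of the D-AWGN PC-RBC with an informed source to within $0.161+o(1)$ bit. It is asymptotically exact for every state power when $N_2/N_1\to\infty$. It is also asymptotically exact above a finite state power when the powers, $N_2/N_1$ and $R_1$ are fixed.

Two questions remain open. We have not closed the high-SNR gap at a fixed noise ratio and a fixed $R_1$ outside the ranges of Theorems 2 and 3. At low SNR, the estimate (10) is weak. We also do not claim that our inner bound contains that of [1] for all parameters; for a weak state, the union of the two should be used.

## VI. Proof of Lemma 1

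Put $R=R_0+R_2$, $R'=I(U;S,\Xi^+)+\delta$ and $R''=I(X_2;U,S,\Xi^+)+\delta$. By (1), we can fix $\delta>0$ such that

$$R+R'+2\delta<\min\{I(U;X_2,Y_1),\,I(U;Y_2,Y_2^+)\},\qquad R_1+R''+2\delta<I(X_2^+;U,X_2,Y_1).\tag{20}$$

*Selection rule.* We use the likelihood encoder of [13]. Let $(F,G)$ be a pair with $I=I(F;G)<\infty$, and let $\Lambda$ be the density of $p_{FG}^n$ with respect to $p_F^np_G^n$. Let $F^n\sim p_F^n$, and let $G^n(1),\dots,G^n(M)$ be an independent list drawn i.i.d. from $p_G^n$, with $M\ge2^{n(I+\delta)}$. Select the index $j$ with probability proportional to $\Lambda(F^n,G^n(j))$, and arbitrarily if all these values vanish.

Compare this with the *ideal* law. Under it, the index is uniform, $F^n$ and the selected word have law $p_{FG}^n$, and the other words are independent draws from $p_G^n$. The two laws have the same conditional distribution of the index given $F^n$ and the list. Their total variation distance is therefore

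$$\tfrac12\,\mathbb E\Big|\frac1M\sum_j\Lambda(F^n,G^n(j))-1\Big| .$$

Split each term according to whether it exceeds $2^{n(I+\delta/2)}$. The large parts have mean $o(1)$ by the law of large numbers. Given $F^n$, the small parts are independent, and the variance of their average is at most $2^{-n\delta/2}$. Since $\mathbb E[\Lambda|F^n]=1$, the distance tends to zero.

*Random codebook generation.* We use $K+1$ blocks of length $n$. For each block $b$, draw independently

- words $\mathbf u_b(m,i)$ from $p_U^n$, for $m\le2^{nR}$ and $i\le2^{nR'}$;
- words $\mathbf x_{2,b}(l,j)$ from $p_{X_2}^n$, for $l\le2^{nR_1}$ and $j\le2^{nR''}$.

The indices $m_1,\dots,m_K$ carry $(W_0,W_2)$, and $l_2,\dots,l_{K+1}$ carry $W_1$. Set $l_1=m_{K+1}=1$.

*Encoding.* Before transmission, the source draws an i.i.d. dummy sequence $\boldsymbol\Xi_{K+2}$ from $p_\Xi$. It then performs three steps for $b=K+1,K,\dots,1$.

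1. It selects $\mathbf u_b=\mathbf u_b(m_b,i_b)$ from the list $\mathbf u_b(m_b,\cdot)$, by the rule above with $F^n=(\mathbf s_b,\boldsymbol\Xi_{b+1})$.
2. It selects $\mathbf x_{2,b}=\mathbf x_{2,b}(l_b,j_b)$ from the list $\mathbf x_{2,b}(l_b,\cdot)$, with $F^n=(\mathbf u_b,\mathbf s_b,\boldsymbol\Xi_{b+1})$.
3. It draws $\mathbf x_{1,b}$ letter by letter from $p(x_1|x_2,u,s,\xi^+)$, and sets $\boldsymbol\Xi_b=(\mathbf s_b,\mathbf x_{1,b},\mathbf x_{2,b})$.

A preamble conveys $j_1$ to the relay. Its length is $O(n)$ and does not depend on $K$; in the Gaussian case it uses dirty paper coding with a silent relay. In block $b$, the source sends $\mathbf x_{1,b}$ and the relay sends its estimate of $\mathbf x_{2,b}$.

*Decoding.* Each decoder looks for the unique word whose information density with its observation exceeds $n(I-\delta)$, where $I$ is the corresponding mutual information in (20). For $b=1,\dots,K$:

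1. The relay finds $(m_b,i_b)$ from $(\mathbf x_{2,b},\mathbf y_{1,b})$.
2. It then finds $(l_{b+1},j_{b+1})$ from $(\mathbf u_b,\mathbf x_{2,b},\mathbf y_{1,b})$.
3. Destination 2 finds $(m_b,i_b)$ from $(\mathbf y_{2,b},\mathbf y_{2,b+1})$.

*Error probability.* It suffices to analyze the system in which the relay always transmits and uses the true words, because the actual system agrees with it until the first decoding error.

Replace the $2(K+1)$ selections by their ideal versions, one at a time, in the order of encoding. At each step $F^n$ has the required i.i.d. law and is independent of the list. Indeed, $\mathbf s_b$ is independent of the later blocks, and the three ideal steps give $(\boldsymbol\Xi_b,\boldsymbol\Xi_{b+1},\mathbf u_b)$ the law $p^n_{\Xi\Xi^+U}$. In particular $\boldsymbol\Xi_b\sim p_\Xi^n$, which continues the induction. For fixed $K$, the replacements change every probability by $o(1)$.

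Under the resulting law, each decoder's observation and the true word are i.i.d. with the single-letter distribution of Lemma 1. Every other word is independent of the observation. The true word passes the test with probability $1-o(1)$, and each other word passes with probability at most $2^{-n(I-\delta)}$. By (20) and the union bound, the error probability tends to zero.

In the Gaussian case, any block that violates a power constraint is replaced by zeros. Since $\mathbb EX_k^2<P_k$, this occurs with probability $o(1)$. Some fixed value of the codebooks and of the encoder's randomness does at least as well as the average. Letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎

## References

[1] A. Zaidi and L. Vandendorpe, "Rate regions for the partially-cooperative relay broadcast channel with non-causal side information," *Proc. IEEE ISIT*, 2007, pp. 1246–1250.

[2] Y. Liang and V. V. Veeravalli, "Cooperative relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 3, 2007.

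[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[4] Y.-H. Kim, A. Sutivong and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. IEEE ISIT*, 2004, p. 534.

[5] A. Zaidi, S. Shamai, P. Piantanida and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state information at source," *Proc. IEEE ISIT*, 2010; arXiv:1001.2218.

[6] A. Zaidi, S. Shamai, P. Piantanida and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state at the source," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, pp. 2639–2672, 2013.

[7] Y. Song and N. Devroye, "Structured interference-mitigation in two-hop networks," arXiv:1102.0964, 2011.

[8] A. Zaidi and L. Vandendorpe, "Bounds on the capacity of the relay channel with states at the source," arXiv:0809.1208, 2008.

[9] S. H. Lim, K. T. Kim and Y.-H. Kim, "Distributed decode-forward for relay networks," arXiv:1510.00832, 2015.

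[10] P. Minero, S. H. Lim and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015.

[11] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, no. 6, 1985.

[12] M. H. M. Costa, "On the Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 31, no. 5, 1985.

[13] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
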